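# THE SIZE-TRANSFER HORIZON OF DISCRETE FLOW MATCHING FOR EXTREMAL GRAPH SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A triangle-attention Pairformer trained by discrete flow matching can sample optimal $C_4$-free graphs a few vertices beyond its training size. We determine, up to constants in the exponent, how far a single set of weights can reach. Suppose the sampler takes $K$ steps, the network has $L$ blocks, and $W$ bounds its widths and weights. If $K\ge3$, $L$ exceeds an absolute constant, and $KL$ is at most a small power of $W$, then near-extremal generation can extend to order $W^{\Theta(KL)}$ and no further. Our construction turns uniform noise into an exact polarity graph, padded with isolated vertices, with probability $0.99$ at every sufficiently large order up to $W^{\Omega(KL)}$. These graphs are asymptotically extremal, and optimal at orders $q^2+q+1$ for primes $q>13$. Conversely, beyond order $W^{O(KL)}$ and for any weights, a sample is with overwhelming probability no closer to a near-extremal graph than the empty graph is, up to lower-order terms. Thus a model of polylogarithmic size can cover orders up to $N$, and the least number of block evaluations that permits this is $\Theta(\log N/\log\log N)$. The results assume exact arithmetic, and our weights are constructed rather than trained.

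## 1 INTRODUCTION

Learned generators have become a tool for finding extremal graphs (Wagner, 2021; Charton et al., 2024). Anonymous (2026) recently combined discrete flow matching with a permutation-equivariant Pairformer and observed *zero-shot size transfer*. For example, weights trained on 25 vertices sample an optimal $C_4$-free graph on 33. The effect fades at larger orders. How much of this decline could better training remove, and how much is forced by the model?

Existing theory does not answer this question. Proposition 1 of Anonymous (2026) shows that a Pairformer, with widths depending on $N$, can evaluate $C_4$ edge moves on a supplied graph of order at most $N$. It makes no claim about sampling. Generation is a different task, because the sampler starts from $G(n,1/2)$. There the vertices have no names, and their normalized degrees and codegrees differ by only about $n^{-1/2}$. To produce a projective plane, the model must assign every point to exactly one of these nearly indistinguishable vertices.

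We show that the cost of this assignment determines the range of transfer. One block can enlarge the differences between vertices by at most a polynomial in $W$, so $K$ passes through $L$ blocks cannot overcome the noise beyond order $W^{O(KL)}$. Our main result is that this rate is attainable. The sampler first amplifies random degree differences. It then uses its own tentative graph as a memory in which to number the vertices, and writes the target in its final step.

We make three contributions.

1. **Optimal graphs from one set of weights.** For $K\ge3$, $L\ge L_0$ and $KL\le W^c$, we construct a Pairformer that generates padded polarity graphs at all orders from $n_0$ to $W^{cKL}$, without local search. Here $c,L_0,n_0$ are absolute constants (Theorem 1).
2. **A matching obstruction.** Beyond order $W^{CKL}$, with $C$ absolute, no weights produce a near-extremal graph with probability above $e^{-\sqrt n}$. This covers every training procedure that respects the bound $W$, including reward fine-tuning (Theorem 2).
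3. **The value of revision.** In the range of Theorem 1, sampling steps and network depth are interchangeable up to constant factors. At a sufficiently large fixed depth, additional steps reduce the size needed for order $N$ from polynomial to polylogarithmic (Corollary 3).

## 2 RELATED WORK

**Size transfer in graph generation.** We analyze the model of Anonymous (2026), which builds on the Pairformer of Mehrabian et al. (2024) and on discrete flow matching (Gat et al., 2024; Qin et al., 2025). Rozada et al. (2026) observe that discrete graph diffusion degrades at unseen sizes and propose a diffusion on graphons. Their guarantees concern its forward process. We bound the range over which one sampler can produce a sparse algebraic graph exactly.

**Networks on random graphs.** Adam-Day et al. (2024) prove that fixed networks built from weighted means become asymptotically constant on random graphs. Closest to our obstruction, Jamadandi et al. (2026) show that one call to a message-passing denoiser maps a large Erdős–Rényi graph to nearly constant edge probabilities. Theorem 2 uses the same concentration principle and follows it through a whole triangle-attention trajectory, with explicit dependence on $W$, $K$ and $L$. Theorem 1 shows that the resulting bound has the right form: over a range of the same form, the Erdős–Rényi prior permits exact generation.

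**Noise, identifiers, and computation.** Random node features make graph networks universal on bounded orders (Abboud et al., 2021). Jiang et al. (2025) show that diffusion language models can simulate circuits and use revisable tokens as working memory. We borrow that viewpoint, but their tokens have positions, whereas our sampler must create its own addresses. Naming vertices by their adjacency to the vertices of highest degree is due to Babai et al. (1980), and gaps between extreme degrees are classical (Bollobás, 2001). Our numbering step is a parallel prefix computation (Ladner & Fischer, 1980). What we add is a way to carry out these operations inside the sampler, with widths and weights far too small to read a degree exactly in one pass.

## 3 METHOD

### 3.1 THE SAMPLER AND ITS RESOURCES

We use the architecture and sampler of Anonymous (2026), restated in Appendix A. Given a graph $Z$ and a time $t$, the network returns an edge log-odds $\ell_{ij}(Z,t)$ for every pair. Write $\sigma$ for the logistic function. Sampling starts from $Z_0\sim G(n,1/2)$. For $k=0,\dots,K-1$, pairs are updated independently by

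$$\Pr\big[(Z_{k+1})_{ij}=1\mid Z_k\big]=(1-\eta_k)(Z_k)_{ij}+\eta_k\,\sigma\big(\ell_{ij}(Z_k,k/K)\big),\qquad \eta_k=\frac1{K-k}.\tag{1}$$

A Pairformer has **size at most $W$**, where $W\ge2$, if all its widths and the absolute values of all its parameters are at most $W$. It receives neither $n$ nor vertex identifiers.

### 3.2 THE TARGET GRAPHS

For $n\ge7$, let $q$ be the largest prime with $q^2+q+1\le n$. Join two distinct points of the projective plane over $\mathbb F_q$ when their coordinate vectors are orthogonal. Add isolated vertices to reach order $n$, and call the result $P_n$.

This polarity graph is $C_4$-free and has $q(q+1)^2/2$ edges (Erdős et al., 1966; Brown, 1966). By the prime number theorem, the count is $(\frac12-o(1))n^{3/2}$. No $C_4$-free graph has more than $\frac n4(1+\sqrt{4n-3})$ edges (Reiman, 1958), so $P_n$ is asymptotically extremal. It is optimal when $n=q^2+q+1$ and $q>13$ (Füredi, 1996).

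### 3.3 AMPLIFY, RANK, AND WRITE

At large orders, our sampler works in three phases.

**Amplification.** During the first half of sampling, the network slightly favors pairs whose endpoints have above-average degree. Degree differences grow geometrically. Attention to the diagonal slot lets the network sense the scale of $n$ and stop the growth at the right time. The few vertices of highest degree, called *leaders*, can then be recognized individually.

**Ranking.** Every other vertex obtains a unique key from its adjacency to the leaders. The vertices compute their positions in the sorted list of keys over several steps. Hidden states do not survive between steps, so each vertex records its partial result by deleting some of its edges to designated groups of vertices. Deletions never touch a leader, which keeps the leaders recognizable.

**Writing.** The last step redraws every pair. Each vertex converts its rank to projective coordinates, and the readout tests orthogonality.

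## 4 RESULTS

### 4.1 GENERATING AT EVERY ORDER UP TO THE HORIZON

**Theorem 1 (Exact generation across orders).** *There are absolute constants $c>0$, $L_0$ and $n_0$ with the following property. Let $K\ge3$, $L\ge L_0$ and $KL\le W^c$. There is a Pairformer with $L$ blocks and size at most $W$ whose $K$-step sample is isomorphic to $P_n$ with probability at least $0.99$, at every order*
$$n_0\le n\le W^{cKL}.$$

The proof is in Appendices B and C.

### 4.2 NO WEIGHTS TRANSFER BEYOND THE HORIZON

**Theorem 2 (Obstruction for the full sampler).** *There is an absolute constant $C$ with the following property. Take any Pairformer with $L\ge1$ blocks and size at most $W$, any $K\ge1$, and any*
$$n\ge\min\{W^{CKL},\ \exp(W^C)\}.$$
*With probability at least $1-e^{-\sqrt n}$, every $C_4$-free graph $H$ on the same vertex set satisfies*
$$|E(Z_K)\,\triangle\,E(H)|\ \ge\ |E(H)|-\frac{Cn^{3/2}}{\log n}.\tag{2}$$

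Taking $H=Z_K$ shows that, on this event, a feasible raw sample has $o(n^{3/2})$ edges. A local search that reaches $\Omega(n^{3/2})$ edges must make asymptotically at least as many edits as building its output from the empty graph. With high probability, the same holds for every member of a pool of $e^{\sqrt n/2}$ draws. The proof is in Appendix D.

### 4.3 TRADING SIZE FOR STEPS

Enlarge $n_0$ so that $P_n$ has at least $n^{3/2}/4$ edges for all $n\ge n_0$. Say that a model *reaches $N$* if, at every order $n_0\le n\le N$, it samples a $C_4$-free graph with at least $n^{3/2}/4$ edges with probability at least $1/2$.

**Corollary 3 (The transfer horizon).** *Let $K\ge3$ and $L\ge L_0$. All implied constants below are absolute.*

1. *If $KL\le W^c$, the largest order reached by a model of size at most $W$ is $W^{\Theta(KL)}$.*
2. *If $N$ is sufficiently large and $KL\le\log N$, the least size that reaches $N$ is $\big(N^{1/(KL)}\log N\big)^{\Theta(1)}$.*

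**Proof.** The first claim combines the two theorems. For the second, apply Theorem 1 with $W=(N^{1/(KL)}\log N)^{1/c}$. Conversely, Theorem 2 at $n=N$ forces both $W^C>N^{1/(KL)}$ and $W^C>\log N$. □

Table 1: **Size needed to reach order $N$.** The first three rows assume $K\ge3$ and $L\ge L_0$. The last row changes the input (Appendix C.5).

| Setting | Least size |
|---|---|
| $KL$ bounded | $N^{\Theta(1)}$ |
| $KL=\Theta(\sqrt{\log N})$ | $\exp\Theta(\sqrt{\log N})$ |
| $KL=\Theta(\log N/\log\log N)$ | $(\log N)^{\Theta(1)}$ |
| Vertex numbers supplied in binary, $K=1$, $L$ a large constant | at most $(\log N)^{O(1)}$ |

By Theorem 2, polylogarithmic size requires $KL=\Omega(\log N/\log\log N)$. The last row shows that this cost disappears when the vertices are already numbered. In this sense equivariance creates the sequential cost, and repeated revision can pay it without extra depth.

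## 5 CONCLUSION AND LIMITATIONS

In the range of Theorem 1, the best possible reach of a Pairformer flow sampler is $W^{\Theta(KL)}$. A reach of this form is attained by a model that outputs exact polarity graphs, and no training method can improve the form of the bound.

**Limitations.** We do not show that training finds our weights. The constants are large and unoptimized, so Theorem 1 does not cover the four-block, width-128 network of Anonymous (2026), and Theorem 2 does not explain its behavior near 40 vertices. Size bounds magnitudes and widths, not numerical precision. Theorem 2 concerns the uniform prior and the sampler (1). It bounds the number of edits a refiner needs, not the quality of an unrestricted refiner. We obtain no new value of the extremal function.

**Reproducibility statement.** The paper contains no experiments. The appendices give complete proofs, using the classical results stated where they are needed.

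**AI use statement.** An AI system produced the results and the text. The proofs have not been machine-checked.

## A MATHEMATICAL SPECIFICATION OF THE MODEL

Each ordered pair has a state $h_{ij}\in\mathbb R^d$, with $h_{ii}=0$. The initial off-diagonal state is an affine embedding of $Z_{ij}$, scaled and shifted channelwise by a time network. That network has one hidden SiLU layer, and its inputs include $\sin t$. Layer normalization is

$$\mathrm{LN}(h)=\gamma\odot\frac{h-\operatorname{mean}(h)}{\sqrt{\operatorname{var}(h)+\epsilon}}+\beta,\qquad\epsilon=10^{-5}.$$

A *row head* of width $d_h$ returns

$$\sum_{v=1}^n\operatorname{softmax}_v\!\big(\mathbf q_{ij}^{\mathsf T}\mathbf k_{iv}/\sqrt{d_h}+\mathbf b_{jv}\big)\,\mathbf v_{iv},$$

where $\mathbf q,\mathbf k,\mathbf v,\mathbf b$ are linear functions of the normalized states. The sum includes $v=i$ and $v=j$. A *column head* takes its key and value from $(v,j)$ and its bias from $(v,i)$. Head outputs are concatenated, multiplied by a sigmoid gate computed from the normalized state at $(i,j)$, and mapped affinely to $\mathbb R^d$.

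A block makes three residual updates: row attention, column attention, and a pairwise feedforward network with one hidden ReLU layer. Each update normalizes its input and is followed by zeroing the diagonal. The block ends by replacing $h_{ij}$ with $(h_{ij}+h_{ji})/2$. A final normalization and affine map give two logits, whose difference is $\ell_{ij}$.

## B VERTEX COMPUTATIONS WITH TRIANGLE ATTENTION

Let $D$ be a large integer and suppose $3\le n\le\exp(D^2)$. *Polynomial* means at most $D^{O(1)}$, with an absolute exponent. *Negligible* means at most $D^{-a}$, where the absolute constant $a$ can be made as large as we need by the choice of $\tau$ below.

### B.1 NORMALIZATION AND SYMMETRIZATION

**Linearizing the normalization.** We describe a network on logical states $h$ and store each as $\tau(h,-h)$. Every map that writes to the state is duplicated and scaled accordingly. With $\beta=0$ and $\gamma=\sqrt\epsilon/\tau$,

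$$\mathrm{LN}\big(\tau(h,-h)\big)=\kappa(h)\,(h,-h),\qquad \kappa(h)=\big(1+\tau^2\operatorname{mean}(h\odot h)/\epsilon\big)^{-1/2}.\tag{3}$$

Our logical states and weights will be polynomially bounded, independently of $\tau$. Taking $\tau$ to be a sufficiently small inverse polynomial makes $1-\kappa$ negligible and keeps the size polynomial. Note that $\kappa$ does not depend on the signs of the channels, and that the diagonal normalizes to zero.

All heads are scalar, and their gates are constant and absorbed into the output map. Results go to fresh channels unless stated otherwise. The initial channels are $1$, $s_{ij}=2Z_{ij}-1$, and $\sin t$. The last is available because $\mathrm{SiLU}(z)-\mathrm{SiLU}(-z)=z$.

**Exact thresholds.** The function $\mathrm{ReLU}(z)-\mathrm{ReLU}(z-1)$ equals $0$ for $z\le0$ and $1$ for $z\ge1$. After rescaling, a feedforward layer therefore evaluates *exactly* any linear threshold test with inverse-polynomial margin, despite negligible input errors.

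**Averages.** A row head with zero scores averages a channel over $v$, with the diagonal contributing zero. Using the constant channel, we can add $D^3$ to the score of every off-diagonal key. This removes $v=i$ from the average, up to negligible error. Doing the same through the third-pair bias removes $v=j$. Column heads behave in the same way.

**Vertex values.** A vector $(y_i)$ is *stored* if some channel holds $(y_i+y_j)/2$ off the diagonal. Writing $y_i$ at every pair $(i,j)$ stores $y$, by symmetrization, and so does writing $y_j$. Conversely, average a stored channel over $v\notin\{i,j\}$ with one row head and one column head. Their difference is $(y_i-y_j)/2$. The feedforward layer of that block can thus read both $y_i$ and $y_j$ with negligible error.

### B.2 BOOLEAN OPERATIONS

A *circuit* is a threshold circuit of constant depth, polynomial size and polynomial integer weights. Comparison, iterated addition, multiplication and division with remainder of integers with polynomially many bits all have such circuits (Hesse et al., 2002).

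**Lemma 4 (vertex operations).** *Suppose each vertex has a stored binary label $u_i$ of polynomial length, and let $F$ be a circuit. A constant number of blocks of polynomial size can do any of the following, for polynomially many circuits in parallel:*

* *(a) store $F(u_i)$;*
* *(b) write $F(u_i,u_j,Z_{ij})$ at each pair, if $F$ is symmetric in its first two arguments;*
* *(c) store whether some $v\ne i$ has $F(u_i,u_v,Z_{iv})=1$;*
* *(d) store whether $\frac1n\sum_{v\ne i}F(u_i,u_v,Z_{iv})$ exceeds a given threshold, if the margin is inverse-polynomial at every vertex.*

**Proof.** For (a), use one block per circuit layer, reading and storing vertex values as above.

For the other operations, we first compute the lexicographically smaller and larger of the two endpoint labels, $u^-$ and $u^+$. Let $\Delta_a$ indicate that $a$ is the first position at which they differ. This is a circuit in the stored sums $u_i^a+u_j^a$. By (a), store all products $u_i^au_i^{a'}$. When $\Delta_a=1$, bit $a'$ of $u^+$ equals $u_i^au_i^{a'}+u_j^au_j^{a'}$. When the labels agree, $u^+$ is their stored average. In both cases $u^-=u_i+u_j-u^+$. Every gate in a circuit on $(u^-,u^+,Z_{ij})$ is symmetric in the pair and survives symmetrization. This proves (b).

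For (d), compute the channels $\Delta_aF(u^-,u^+,Z_{ij})$ and $\Delta_aF(u^+,u^-,Z_{ij})$ for each $a$, and one channel for $F$ on pairs with equal labels. Let $\alpha_a,\alpha_a',\alpha_=\in[0,1]$ be their uniform row averages at $i$. If $\Delta_a=1$, vertex $i$ has the smaller label exactly when $u_i^a=0$. The required average is therefore

$$\alpha_=+\sum_a\big[\mathrm{ReLU}(\alpha_a-u_i^a)+\mathrm{ReLU}(\alpha_a'-1+u_i^a)\big].\tag{4}$$

Store this value and threshold it in the next block.

For (c), give each averaging head a score equal to $D^3$ times its Boolean value channel. The head returns $0$ if that channel vanishes on the row, and is negligibly close to $1$ otherwise. Threshold (4) at $1/2$. □

## C CONSTRUCTION OF THE GENERATOR

**Proposition 5 (parametrized construction).** *Let $D=2^b$ be sufficiently large, and let $K\ge3$ and $m\ge20$ be integers with $Km\le D$. Put*
$$J=\lfloor(K-1)/2\rfloor,\qquad r=Jmb,\qquad N=2^{r/4}=D^{Jm/4}.$$
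*For absolute constants $C_1$ and $n_0$, some Pairformer with at most $C_1m$ blocks and size at most $D^{C_1}$ samples a copy of $P_n$ in $K$ steps with probability at least $0.99$, for every $n_0\le n\le N$.*

**Proof of Theorem 1 from the proposition.** Set $L_0=20C_1$ and $m=\lfloor L/C_1\rfloor$. Let $D$ be the largest power of two not exceeding $W^{1/C_1}$. For small enough $c$, the assumption $3\le KL\le W^c$ makes $D$ sufficiently large and gives $D\ge W^{1/(2C_1)}\ge Km$. Since $J\ge K/4$ and $m\ge L/(2C_1)$, we also have $N\ge W^{cKL}$. Pad the network with blocks whose updates are zero. □

The rest of this appendix proves the proposition. We use $r\le D^2$, $Jr\le D^3$ and $\ln N\le D^2$ throughout.

The first block determines the step $k$ by thresholding $\sin(k/K)$, whose values are at least $1/(2K)$ apart. It also averages the constant channel to get $(n-1)/n$, and tests whether $n>D^{100}$ with margin at least $D^{-201}$. We call such orders *large*. These Boolean flags switch each subroutine's tests and outputs to exactly zero when it is not in use. Sections C.1–C.4 treat large orders.

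### C.1 GAPS BETWEEN THE LARGEST DEGREES

**Lemma 6 (initial gaps).** *With probability $1-O(1/D)$, the $r+1$ largest degrees of $Z_0$ differ pairwise by more than $\Delta=D^{-8}\sqrt n$.*

**Proof.** Let $X\sim\mathrm{Bin}(n-2,1/2)$, and let $d_*$ be the largest integer with $p:=\Pr[X\ge d_*]\ge D^3/n$. Then $d_*\ge n/2$, and Hoeffding's inequality gives $d_*\le n/2+D\sqrt n$. Consecutive binomial probabilities have ratio $1-O(D/\sqrt n)$ between $n/2-1$ and $n/2+2D\sqrt n$. Summing $\lfloor\sqrt n/D\rfloor$ of them from $d_*$ gives

$$\Pr[X=d']\le\Pr[X=d_*-1]=O(Dp/\sqrt n)\qquad(d'\ge d_*-1).\tag{5}$$

Maximality of $d_*$ now implies $p\le2D^3/n$.

The degrees of two vertices have the form $X+B$ and $X'+B$, where $X'$ is a copy of $X$, $B$ is a fair bit, and all three are independent. The events that they reach $d_*$ each have probability in $[p,2p]$. Their covariance is $\Pr[X=d_*-1]^2/4=O(D^2p^2/n)$. By Chebyshev's inequality, at least $D^3/2\ge r+1$ vertices reach $d_*$, except with probability $O(D^{-3}+D^2/n)$.

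By (5), the expected number of pairs of such vertices whose degrees differ by at most $\Delta$ is $O(n^2\cdot p\cdot\Delta Dp/\sqrt n)=O(1/D)$. □

The $r$ vertices of largest degree in $Z_0$, in decreasing order, are the *leaders*.

### C.2 AMPLIFYING THE GAPS

Write $x_i=\frac1{n-1}\sum_{v\ne i}s_{iv}$, and let $x^{(k)}$ be this vector for $Z_k$. Let $\Pi x=x-\bar x\mathbf 1$ denote centering. Unmarked norms are maximum norms, and $\zeta=D^{-12}$.

**Realization by the blocks.** For each $k<J$, the second block writes a channel that equals $s_{ij}$ if the order is large and the step is $k$, and is zero otherwise. So far, all off-diagonal states agree up to signs, so they have the same factor $\kappa$ in (3).

In the third block, give this channel $m$ row heads, indexed by $\nu=1,\dots,m$. Head $\nu$ has score $0$ at the diagonal key and $-\ln T$ elsewhere, where $T=D^{2(km+\nu)+40}$. Note that $\ln T$ is polynomial. The head returns $x_i(n-1)/(n-1+T)$. Normalization only multiplies the value by the common $\kappa$ and replaces $T$ by $T^{\kappa^2}$, so its *relative* effect is negligible. Define $\lambda$ and $g_k$ by

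$$n-1=D^{2\lambda+40},\qquad g_k=\sum_{\nu=1}^m\frac{D^\nu}{1+D^{2(km+\nu-\lambda)}}.$$

Then $30\le\lambda\le Jm$. Combining the heads with weights $(K-k-1)D^{\nu-m}$ gives $(K-k-1)D^{-m}g_kx_i$. A uniform column head subtracts the average of this channel from it, and the block symmetrizes the result. The next $m$ feedforward layers each multiply it by $D$, using $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$. The readout multiplies it by $4$. Provided $Kg_k\|x\|\le1$, these channels stay bounded and

$$\ell_{ij}=2(K-k-1)\,g_k\big[(\Pi x)_i+(\Pi x)_j+O(\zeta\|x\|)\big].\tag{6}$$

The error covers the factors $\kappa$ and the missing diagonal term in the column average. At steps $k\ge J$, and at small orders, this contribution is exactly zero.

**The total gain.** Put $A_k=\prod_{l<k}(1-\eta_l)(1+g_l)$. We claim that

$$A_J=\Omega(D^{-22}\sqrt n),\qquad \zeta^{-1}\le A_k=O(D^{-20}\sqrt n)\quad(1\le k\le J).\tag{7}$$

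Let $w_k=\min\{m,\max\{0,\lambda-km\}\}$, so that $\sum_{k<J}w_k=\lambda$. If $\lambda-km\le0$ or $\lambda-km\ge m+1$, summing a geometric series gives $1+g_k=D^{w_k}(1+O(1/D))$.

At most two other indices $k$ remain. For these, term $\nu$ of $g_k$ is at most $D^{w_k-|\nu-w_k|}$. The term $\nu=\lfloor w_k\rfloor$, or the summand $1$ if $w_k<1$, is at least $D^{w_k-1}/2$. Hence $D^{w_k-1}/2\le1+g_k\le5D^{w_k}$.

Since $J\le D$, the product of all the $1+g_k$ lies between $\Omega(D^{\lambda-2})$ and $O(D^\lambda)$. Finally, $\prod_{l<k}(1-\eta_l)=1-k/K\ge1/2$ for $k\le J$, and $g_0\ge D^{20}/2$. This proves (7).

**Lemma 7 (amplified gaps).** *With probability $1-O(1/D)$, both of the following hold. All logits in steps $k<J$ have magnitude at most $D^{-15}$. In $x^{(J)}$, each leader exceeds all later leaders and all non-leaders by at least $D^{-31}$.*

**Proof.** Put $\omega=D^2/\sqrt n$. By Hoeffding's inequality, except with probability $2nKe^{-D^4/4}$, we have $\|x^{(0)}\|\le\omega$, and each $x^{(k+1)}$ with $k<J$ lies within $\omega$ of its conditional mean given $Z_k$. Assume this and the event of Lemma 6.

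We show inductively that $\|x^{(k)}\|\le3A_k\omega$. Given this bound at a step $k<J$, (7) yields
$$Kg_k\|x^{(k)}\|=O(KA_{k+1}\omega)=O(D^{-17}).$$
So (6) applies and $|\ell_{ij}|\le D^{-15}$. A redrawn sign has mean $\tanh(\ell_{ij}/2)=(\ell_{ij}/2)(1+O(D^{-30}))$. Average over $j\ne i$ and use $\eta_k(K-k-1)=1-\eta_k$ to obtain

$$x^{(k+1)}=(1-\eta_k)\big[x^{(k)}+g_k\Pi x^{(k)}+O(\zeta g_k\|x^{(k)}\|)\big]+O(\omega).$$

For $e_k=x^{(k)}/A_k-\Pi x^{(0)}$, this and (7) give

$$e_{k+1}=\frac{e_k+g_k\Pi e_k}{1+g_k}+O(\zeta\omega).\tag{8}$$

Consider the norm $\|e\|_*=\max e-\min e+|\bar e|$, which lies between $\|e\|$ and $3\|e\|$. The linear map in (8) preserves differences of coordinates and shrinks the mean, so it does not increase this norm. It sends the constant vector $e_0$ to $e_0/(1+g_0)=O(\zeta\omega)$. Therefore
$$\|e_{k+1}\|=O((k+1)\zeta\omega)=O(D^{-9}/\sqrt n).$$
As $\|\Pi x^{(0)}\|\le2\omega$, the induction continues.

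The gaps in $x^{(0)}$ exceed $2D^{-8}/\sqrt n$ by Lemma 6. The corresponding gaps in $x^{(J)}$ are thus at least $A_JD^{-8}/\sqrt n\ge D^{-31}$. □

**Recognizing the leaders.** Suppose the current graph has the gaps of Lemma 7. Use two blocks to store $x$ and write $|x_i-x_j|$ at each pair. In the next block, a row head writes $x_v$ at the pair $(v,j)$. Then
$$\min\{x_v-x_j,0\}=x_v-\tfrac12(x_v+x_j)-\tfrac12|x_v-x_j|$$
is linear in that pair's state. A column head with $D^{34}$ times this score, and with the constant channel as its value, returns $1-1/S_j$ up to negligible error, where
$$S_j=\sum_{v=1}^n\exp\big(D^{34}\min\{x_v-x_j,0\}\big).$$
For the $a$-th leader, $S_j=a+O(ne^{-D^3})$. For a non-leader, $S_j\ge r+1$. Thresholds with margin $\Omega(r^{-2})$ therefore store the exact indicator of each leader. We run this subroutine at every step $k\ge J$.

### C.3 THE GRAPH AS A MEMORY

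The *key* of a non-leader is its $r$-bit adjacency vector to the leaders in $Z_J$. Its *address* consists of the first $3b+2$ bits. We read an address as a *class* in $\mathbb Z_4$ and a *cell number* in $\{0,\dots,D^3-1\}$. Let $V(i,\alpha)$ be the set of non-leader neighbors of $i$ in $Z_J$ with address $\alpha$.

Realize (1) with independent variables at each pair $e$: an initial bit, redraw indicators $I_{e,k}\sim\mathrm{Bernoulli}(\eta_k)$, and uniform variables $U_{e,k}\in[0,1]$. A redrawn pair is an edge when $U_{e,k}\le\sigma(\ell_e)$.

**Lemma 8 (keys and cells).** *With probability $1-O(1/D)$, all keys are distinct, and the following hold for every non-leader $i$, address $\alpha$ and step $J\le k<2J$:*
$$\frac{|V(i,\alpha)|}n=\frac1{8D^3}+O(D^{-12}),\qquad\frac{|\{v\in V(i,\alpha):I_{iv,k}=0\}|}n=\frac{1-\eta_k}{8D^3}+O(D^{-12}).\tag{9}$$

**Proof.** Let $Y$ be the graph obtained from the same variables after $J$ steps with all logits zero. Then $Y\sim G(n,1/2)$. Call a pair $e$ *doubtful* if $|U_{e,k}-1/2|\le D^{-15}$ for some $k<J$. Pairs are doubtful independently, each with probability at most $2D^{-14}$. On the event of Lemma 7, $Z_J$ and $Y$ agree on all other pairs.

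Fix $i\ne j$. Let $R_{ij}$ be the set of $r$ vertices of largest degree in $Z_0-\{i,j\}$, with ties broken by index. This set is independent of all variables at pairs meeting $\{i,j\}$. Deleting two vertices changes degrees by at most two. So on the event of Lemma 6, if $i$ and $j$ are non-leaders, $R_{ij}$ is the set of leaders. Equal keys then require, for every $v\in R_{ij}$, that $Y_{iv}=Y_{jv}$ or that one of these two pairs is doubtful. This has probability at most $(1/2+4D^{-14})^r\le2^{-3r/4}$. The union over $i,j$ has probability at most $N^22^{-3r/4}=1/N\le1/D$.

For (9), fix *any* vertex $i$, any ordered list of $3b+2$ other vertices, any pattern $\alpha$, and any $J\le k<2J$. Each remaining vertex $v$ has pattern $\alpha$ to the list and is adjacent to $i$ in $Y$ with probability $1/(8D^3)$, independently over $v$. Requiring $I_{iv,k}=0$ multiplies this probability by $1-\eta_k$. By Hoeffding's inequality, both counts are within $nD^{-12}$ of their means, and each vertex meets at most $3nD^{-14}$ doubtful pairs. There are $n^{O(b)}$ such statements. Each fails with probability at most $e^{-\sqrt n}$, because $n>D^{100}$, so all hold with probability $1-O(1/D)$.

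Apply them to the first $3b+2$ leaders. Passing from $Y$ to $Z_J$ and discarding leaders changes each count by at most $3(3b+3)nD^{-14}+r=O(nD^{-12})$. □

From step $J$ on, all logits are $\pm D^3$, up to the factor $\kappa$. Except with probability $2KN^2e^{-D^3/2}$, every redraw follows the sign of its logit. Assume this and the events of Lemmas 6–8.

**Writing a bit.** A cell of a non-leader $i$ consists of its edges to $V(i,\alpha)$, where $\alpha$ has the given cell number and class one greater than the class of $i$. Since classes lie in $\mathbb Z_4$, no edge belongs to two cells. To write $1$, the network gives the edges of the cell negative logits for one step. To write $0$, it does nothing. Before the last step, every other pair receives the logit that preserves its current value. This rule is symmetric in the endpoint labels, so Lemma 4(b) implements it. Each cell is written at most once.

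These updates preserve all pairs at leaders and can only decrease the other degrees. The gaps of Lemma 7 therefore persist. At each later step the network recovers the same leaders and, by Lemma 4(c), the same keys.

**Reading a bit.** Divide the number of surviving edges in a cell by $n$, and compare the result with $(1-\frac1{2D})/(8D^3)$. By (9) and $\eta_k\ge1/D$, this recovers the bit with margin $\Omega(D^{-4})$. Lemma 4(d) implements the test. At leaders we take its predicate to be false, so the margin holds there too.

### C.4 RANKING THE VERTICES

Read each key as $Jm$ digits in base $D$. For a non-leader $i$, let $c_l(i)$ be the number of non-leaders that share its first $l$ digits. Let $\rho_l(i)$ be the number of those with a smaller key. Keys are distinct, so $(c_{Jm},\rho_{Jm})=(1,0)$.

Suppose the values at level $l$ are stored. For each digit $a$, let $t_a(i)=c_l(v)$ for any non-leader $v$ that shares the first $l-1$ digits of $i$ and has next digit $a$. Set $t_a(i)=0$ if there is none. All eligible vertices hold the same count. Lemma 4(c) therefore retrieves its bits, with Lemma 4(a) covering $v=i$. If $a_i$ is digit $l$ of $i$, then

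$$c_{l-1}(i)=\sum_{a=0}^{D-1}t_a(i),\qquad\rho_{l-1}(i)=\rho_l(i)+\sum_{a<a_i}t_a(i).\tag{10}$$

These sums are circuits, so one level takes $O(1)$ blocks.

At step $k$, for $J\le k<2J$, each non-leader reads its previous record, or starts from $(1,0)$ if $k=J$. It applies (10) $m$ times and writes the new record to cells $(k-J)r,\dots,(k-J+1)r-1$. Two integers at most $N=2^{r/4}$ fit in $r$ bits, and $Jr\le D^3$, so there are enough cells. If one step remains before the last, it preserves the graph.

At the last step, each non-leader reads $(c_0,\rho_0)$. It computes $n=c_0+r$ and takes rank $r+\rho_0$. The $a$-th leader takes rank $a-1$ and obtains $n$ by Lemma 4(c). The ranks form a bijection onto $\{0,\dots,n-1\}$.

### C.5 SMALL ORDERS AND THE FINAL READOUT

**Ranking at small orders.** If $n\le D^{100}$, all logits before the last step are zero, so $Z_{K-1}\sim G(n,1/2)$. Here Lemma 4(d) can count exactly. Place thresholds halfway between consecutive fractions with denominator at most $D^{100}$. They determine any average and also $(n-1)/n$, and a table of polynomial size returns $n$ and the count.

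Each vertex computes its degree, and then the number of its neighbors of each degree. In $G(n,1/2)$, these histograms are pairwise distinct with probability $1-o(1)$ (Babai et al., 1980). A third count gives each vertex its rank in their lexicographic order. This uses $O(1)$ blocks.

**Writing the polarity graph.** In either regime, the vertices now know $n$ and their ranks. By Lemma 4(c), each vertex decides whether its rank is prime, by asking whether another rank is a nontrivial divisor of it. Two more uses identify the largest prime rank $q$ with $q^2+q+1\le n$ and send it to all vertices. Rank $y$ receives the coordinates

$$\begin{cases}(1,\lfloor y/q\rfloor,\ y\bmod q)&y<q^2,\\(0,1,\ y-q^2)&q^2\le y<q^2+q,\\(0,0,1)&y=q^2+q.\end{cases}$$

Larger ranks are isolated. Orthogonality modulo $q$ is a symmetric circuit, and the readout converts its value to a logit $\pm D^3$. Since $\eta_{K-1}=1$, the output is a copy of $P_n$ whenever all redraws follow their logits.

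**Resources and success probability.** The network has $O(m)$ blocks. Each adds polynomially many channels and heads, and $m\le D$, so the size is polynomial. Outside the amplifier, every channel is a bit, an average or a polynomially bounded sum of these, as Appendix B requires. No parameter depends on $n$. The failure probability is $O(1/D)$ at large orders. At small orders it is $O(1/D)$ plus a term that tends to zero with $n$. Taking $D$ and $n_0$ sufficiently large proves Proposition 5. □

**Scope.** Suppose the numbers $0,\dots,n-1$ are supplied as stored binary labels. Lemma 4(c) finds the largest label and hence $n$, so only the final readout is needed. With $D=\Theta(\log N)$, this gives the last row of Table 1.

## D AN OBSTRUCTION FOR EVERY CHOICE OF WEIGHTS

For $0<p<1$, write $p(1)=p$ and $p(0)=1-p$. Call a graph $Z$ *$(p,\delta)$-regular* if, for all $i\ne j$ and $a,a'\in\{0,1\}$, the number of vertices $v\notin\{i,j\}$ with $(Z_{iv},Z_{jv})=(a,a')$ is within a factor $e^\delta$ of $(n-2)p(a)p(a')$.

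**Lemma 9 (nearly constant predictions).** *Fix a Pairformer with $L$ blocks and size at most $W$, and fix $n\ge3$, $t$ and $p$. There are numbers $\ell^0,\ell^1$ such that every $(p,\delta)$-regular graph satisfies $|\ell_{ij}-\ell^{Z_{ij}}|\le\Lambda\delta$ at every pair, where $1\le\Lambda=W^{O(L)}$.*

**Proof.** Normalized states are bounded by $W^{3/2}+W$. Before multiplication by $\gamma$, the Jacobian of the normalization has Euclidean operator norm at most $\epsilon^{-1/2}$. Hence scores, values, gates, feedforward updates and the readout are bounded by $W^{O(1)}$, and are $W^{O(1)}$-Lipschitz functions of the states in maximum norm.

Suppose every off-diagonal state is within $\xi$ of one of two reference vectors, chosen according to $Z_{ij}$. Initially this holds with $\xi=0$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so replacing all states by their references changes a head's output by at most $W^{O(1)}\xi$.

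After this replacement, the summands at $(i,j)$ fall into six groups: $v=i$, $v=j$, and the four adjacency patterns. Within each group, the score and value depend only on the group and on $Z_{ij}$. Replacing the four pattern counts by $(n-2)p(a)p(a')$ shifts each group's log-weight by at most $\delta$. This changes the output by at most $W^{O(1)}\delta$, and the result depends on the graph only through $Z_{ij}$.

Each residual update therefore yields new reference vectors, with error at most $W^{O(1)}(\xi+\delta)$. The diagonal stays zero, and symmetrization does not increase the error. Iterate over the $3L$ updates and the readout. □

We now prove Theorem 2. Taking $C$ large ensures that $n$ exceeds any required absolute constant.

**Proof that regularity persists.** Suppose first that $n\ge W^{CKL}$, so in particular $K\le\log n$. Define $p_0=1/2$ and
$$p_{k+1}=(1-\eta_k)p_k+\eta_k\big[p_k\sigma(\ell^1)+(1-p_k)\sigma(\ell^0)\big],$$
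where $\ell^0,\ell^1$ come from Lemma 9 at $p=p_k$ and $t=k/K$. By induction, both $p_k$ and $1-p_k$ are at least $\mu_k=(K-k)/(2K)$.

Given $Z_k$, the patterns of different vertices $v$ at a fixed pair $(i,j)$ in $Z_{k+1}$ are independent. Apply Hoeffding's inequality to every pattern frequency in $Z_0,\dots,Z_{K-1}$. All lie within $n^{-1/4}$ of their conditional means, except with probability
$$8Kn^2\exp\big(-2(n-2)/\sqrt n\big)\le\tfrac12e^{-\sqrt n}.$$
Assume this event. Then $Z_0$ is $(p_0,\delta_0)$-regular with $\delta_0=8n^{-1/4}$.

Suppose $k\le K-2$ and $Z_k$ is $(p_k,\delta_k)$-regular, with $n^{-1/4}\le\delta_k\le1$. By Lemma 9, pattern $(a,a')$ has conditional mean frequency $p_{k+1}(a)p_{k+1}(a')+O(\Lambda\delta_k)$ at the next step. Thus $Z_{k+1}$ is $(p_{k+1},\delta_{k+1})$-regular with
$$\delta_{k+1}=C_2\Lambda\delta_k/\mu_{k+1}^2,$$
for an absolute constant $C_2\ge1$, provided this number is at most $1$. Since $\prod_{k=1}^{K-1}\mu_k^{-1}\le(2e)^K$, every $k\le K-1$ satisfies
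$$\Lambda\delta_k\le W^{O(KL)}n^{-1/4}\le\ln2$$
when $C$ is large. This justifies the induction.

**Proof of a dichotomy at the last step.** Condition on such a $Z_{K-1}$. The edges of $Z_K$ are independent, with probabilities $\pi_e=\sigma(\ell_e)$. The function $\ln\sigma$ is $1$-Lipschitz, so pairs with the same value in $Z_{K-1}$ have probabilities within a factor $4$ of each other. By regularity, $Z_{K-1}$ has $\Omega(n^2/K)$ edges and $\Omega(n^2/K)$ nonedges. Hence

$$\max_e\pi_e\le n^{-1/4}\qquad\text{or}\qquad\sum_e\pi_e=\Omega(n^{7/4}/\log n).\tag{11}$$

If instead $n\ge\exp(W^C)$, the bound $|\ell_e|\le W^{O(1)}$ gives $\pi_e\ge n^{-1/4}$ on every input. The second alternative of (11) then holds with no regularity assumption.

**Proof of the edit bound.** Under the second alternative, Chernoff's inequality gives $|E(Z_K)|\ge2n^{3/2}$, except with probability $e^{-n}$. Every $C_4$-free $H$ has at most $n^{3/2}$ edges, so its edit distance from $Z_K$ is at least $|E(H)|$.

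Under the first alternative, we use the theorem of Kleitman & Winston (1982) that there are $2^{O(n^{3/2})}$ $C_4$-free graphs on $n$ labeled vertices. Take $M=\lceil C_3n^{3/2}/\log n\rceil$ with $C_3$ a large absolute constant. The probability that $Z_K$ contains a $C_4$-free graph with $M$ edges is at most
$$2^{O(n^{3/2})}\,n^{-M/4}\le e^{-n}.$$
Outside this event, every $C_4$-free $H$ shares fewer than $M$ edges with $Z_K$, which gives (2).

The total failure probability is at most $\frac12e^{-\sqrt n}+e^{-n}\le e^{-\sqrt n}$. □
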